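# Distribution-free bounds for the probability that random curves do not cross

Claude

*Autonomous unpublished manuscript*

**Abstract:** A prior for ordered curves can be built by conditioning independent random curves not to cross on a grid. For two random walks with a common start and a common atomless step law, the probability of this event does not depend on the law. For $K\ge3$ walks it does, and it has been studied under moment or tail assumptions. We prove that, for every step law and every ordered starting point, $K$ independent walks with that law stay weakly ordered for $n$ steps with probability at least $c_K$ times the product of the $K(K-1)/2$ pairwise probabilities. The probability is therefore never below $c_Kn^{-K(K-1)/4}$, so the Brownian exponent is the worst case. For $K=3$ this is the lower half of a conjecture of Denisov and Wachtel. For atomless laws and a common start, we also show that the smallest possible exponent is $(1+o(1))K$ as $K\to\infty$. As an application, $K$ independent cdfs with the same symmetric Dirichlet law on $m$ cells are ordered with probability at least $c_Km^{-K(K-1)/2}$, whatever the Dirichlet parameter. This order is attained. It replaces the bound $(K!)^{-m}$ used by Guha, Roy and Roy for Huff curves.

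**AMS 2000 subject classifications:** Primary 60G50, 60E15; secondary 62G08, 62F15.

**Keywords and phrases:** Stochastic ordering, ordered random walks, Sparre Andersen theorem, Weyl chamber, Dirichlet prior, Huff curves.

## 1. Introduction

We study how unlikely it can be that independent copies of a random curve are ordered. Priors on stochastically ordered families can be obtained by building the order into the construction, as in [9, 11]. Guha, Roy and Roy [10] instead draw $K$ curves independently and condition them to be ordered at $m$ knots. Their consistency theorem rests on the lower bound $(K!)^{-m}$ for the probability of that event. This bound has an unusual feature: it does not depend on the parameter of the law of the increments. We ask for the best bounds with that feature.

For two random walks the answer is the theorem of Sparre Andersen [16]. Two independent walks with a common start and a common atomless step law stay ordered for $n$ steps with probability

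$$\binom{2n}{n}4^{-n}\asymp n^{-1/2}.\tag{1.1}$$

Extensions and extremal questions in this one-dimensional setting are treated in [2, 12].

For $K\ge3$ there is no such identity. Eichelsbacher and König [7] obtained the order $n^{-K(K-1)/4}$ under strong moment conditions. Denisov and Wachtel [4] reduced these to $K-1$ moments, or more than two moments if $K=3$. In [5] they found a different exponent for $K\ge4$ and power tails of index between $K-2$ and $K-1$. Exponential steps admit exact formulas [3]. These results concern a fixed law. They do not cover irregular tails, or laws that change with $n$, as the increments of a prior do when the grid is refined. In [4, Section 1.2] it is conjectured that for $K=3$ the order is $n^{-3/2}$ for all random walks.

We prove a lower bound with no assumption on the step law. It shows that the Brownian exponent is extremal for every $K$, and it gives the lower bound in the conjecture. We then determine the opposite extreme to first order in $K$. Finally, we find the exact worst-case order in $m$ of the normalizing constant in [10].

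## 2. Ordered priors for Huff curves

Huff curves describe how the rain in a storm is spread over its duration. After rescaling they are $K$ non-crossing cdfs on $[0,1]$. In [10] they are modeled by Bernstein polynomials with coefficients $G_k(i/m)$. Before conditioning, $G_1,\dots,G_K$ are independent and each has Dirichlet$(\alpha,\dots,\alpha)$ increments over the $m$ cells. The prior is their law given

$$R_m=\{G_1(i/m)<\dots<G_K(i/m)\ \text{ for } 1\le i<m\}.$$

The prior in [10] uses $\alpha=1/m$. Lemma 3 there gives $P(R_m)>(K!)^{-m}$ for every $\alpha>0$.

The same paper suggests an extension to curves that share only their starting point. If such curves have independent, identically distributed increments, they are random walks. This includes the homogeneous neutral to the right priors [6], for which $-\log(1-G_k)$ is a subordinator, observed on an equally spaced grid. We treat random walks first and then return to $R_m$.

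## 3. Distribution-free bounds

### 3.1. Model

Let $S^1,\dots,S^K$ be independent random walks whose steps all have the law $\mu$ of a real random variable $X$. The vector $S_j$ starts at a point $x$ of

$$W=\{x\in\mathbb R^K:x_1\le\dots\le x_K\}.$$

The differences $x_{k+1}-x_k$ are called gaps. Put

$$\tau=\min\{j:S_j\notin W\},\qquad p_x(n)=P_x(\tau>n),\qquad \gamma_K=K(K-1)/4.$$

For two walks with initial gap $d$ we write $p^{(2)}_d(n)$.

### 3.2. Lower bound

**Theorem 1.** *For each $K\ge2$ there is $c_K>0$ such that, for every law $\mu$, every $x\in W$ and all integers $1\le s\le n$,*

$$p_x(n)\ge c_K\prod_{i<j}p^{(2)}_{x_j-x_i}(n),\tag{3.1}$$

$$p_x(n)\ge c_K(s/n)^{\gamma_K}p_x(s),\tag{3.2}$$

*and $p_x(n)\ge c_Kn^{-\gamma_K}$.*

**Remark 1.** Up to a constant, (3.1) says that the walks stay ordered at least as often as they would if the non-crossing events of all pairs were independent. By (3.2), there is no window of time over which the probability decays faster than the Brownian power, again up to a constant.

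### 3.3. Upper bound

**Theorem 2.** *For each $\varepsilon>0$ there is $C_\varepsilon<\infty$ such that, for every atomless law $\mu$ and all $K\ge2$, $n\ge1$,*

$$p_0(n)\le C_\varepsilon^K\,n^{-(1-\varepsilon)K+C_\varepsilon}.$$

**Remark 2.** Some restriction on atoms is needed, since $p_0(n)=1$ when $X$ is constant.

### 3.4. The Dirichlet prior

**Theorem 3.** *For each $K\ge2$ there is $c_K>0$ such that, for all $m\ge2$ and all $\alpha>0$,*

$$P(R_m)\ge c_K\,m^{-K(K-1)/2}.$$

**Remark 3.** For fixed $K$, conditioning on the order thus multiplies any prior probability by at most a polynomial in $m$. The same polynomial bounds the expected number of trials needed to sample the prior by rejection.

## 4. Examples

Three examples show that the exponents are sharp.

*Gaussian steps.* By (1.1) and [4, Theorem 1], $p_x(n)=O(n^{-\gamma_K})$ for fixed $x$. Both sides of (3.1) then have the same order, and

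$$\max_\mu\ \limsup_{n\to\infty}\frac{-\log p_0(n)}{\log n}=\frac{K(K-1)}4 .$$

*Pareto steps.* Let $P(X>y)=y^{-1/2}$ for $y\ge1$, and let $n\ge2$. For each $k\ge2$, require the first step of walk $k$ to lie in $[3kn^2,(3k+1)n^2]$. Each requirement has probability of order $1/n$. With probability bounded below, the other steps of each walk sum to at most $n^2$, and then the walks stay ordered. Hence $p_0(n)\ge c_Kn^{-(K-1)}$. With Theorem 2 this gives

$$\inf_{\mu\ \mathrm{atomless}}\ \liminf_{n\to\infty}\frac{-\log p_0(n)}{\log n}=(1+o(1))K\qquad(K\to\infty).$$

*Uniform spacings.* For $\alpha=1$, the values $G_k(i/m)$ are the order statistics of $m-1$ uniform variables. The event $R_m$ says that their pooled ranks form a standard Young tableau of shape $K\times(m-1)$. The hook formula [8] gives

$$P(R_m)=\prod_{j=1}^{K-1}\binom{m-1+j}{j}^{-1}.$$

So $\inf_{\alpha>0}P(R_m)$ has exact order $m^{-K(K-1)/2}$.

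## 5. Discussion

The proof of Theorem 1 compares two ways of staying ordered. While the truncated variance is nearly constant, the walks pay no more than the Brownian cost. If it grows, the growth comes from large steps, and one such step can remove an outer walk from the group. Averaged over the size of that step, the gain covers the loss. For $K=3$ the two balance exactly in our estimate.

Several questions are not settled here. We do not address the upper bound in the conjecture of [4]. We find the smallest exponent only to first order in $K$. The value $K-3/2$ is predicted in [5] for tail index below two. For the related problem of three ordered running maxima, [1] finds the smaller exponent $1.3029\ldots$, and it also finds linear growth in $K$. Our constants $c_K$ are not explicit. For curves pinned at both ends, we treat only Dirichlet increments.

## 6. Appendix

### 6.1. Proofs

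We use four ideas from earlier work: the scale function of Pruitt [15], the scheme of the separation lemma of Lawler [14], the Vandermonde martingale [13, 7, 4], and the single large jump of an outer walk [4, 5]. The task is to make each estimate uniform in $\mu$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$, and $\gamma=\gamma_K$. Enlarging the initial gaps enlarges all later gaps. Replacing $X$ by $-X$ and reversing the labels preserves the problem; we call this reflection.

It suffices to prove Theorem 1 for atomless laws. Indeed, add an independent uniform variable on $(0,\delta/n)$ to each step and start from $x+\delta(1,\dots,K)$. Up to time $n$, the new gaps lie between the original gaps started from $x$ and from $x+2\delta(1,\dots,K)$. Since $W$ is closed, all probabilities in the theorem converge to the original ones as $\delta\downarrow0$. After a translation we may therefore assume that **$\mu$ is atomless with median zero**.

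For $r>0$ define

$$v(r)=E\min(X^2,r^2),\qquad T(r)=r^2/v(r),\qquad T(0)=1.$$

Both functions are continuous and nondecreasing. The function $T$ is unbounded, and it is strictly increasing where $T>1$. Let $\rho(1)=0$, and for $t>1$ let $\rho(t)$ solve $T(\rho(t))=t$. Then $r\ge\rho(t)$ if and only if $T(r)\ge t$. For $\lambda,t\ge1$,

$$T(\lambda r)\le\lambda^2T(r),\qquad \rho(\lambda t)\ge\sqrt\lambda\,\rho(t),\qquad P(|X|>\rho(t))\le1/t.\tag{6.1}$$

Put $\kappa_t=E[X;|X|\le\rho(t)]$, so that $\kappa_1=0$. By the Cauchy–Schwarz inequality,

$$|\kappa_t-\kappa_{t'}|\le\rho(t')/\sqrt{tt'}\qquad(1\le t\le t').\tag{6.2}$$

The *size* of a path of $j$ steps is the least positive integer $t\ge j$ such that

$$|S_i^k-S_0^k-i\kappa_t|\le\rho(t)\quad\text{for all } i\le j \text{ and all } k.$$

Let $N_j$ be the size of the first $j$ steps. It is nondecreasing in $j$. Along a path of size at most $t$, no gap changes by more than $2\rho(t)$.

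Let $Z_t$ be the set of points whose gaps are all at least $\rho(t)$. In particular $Z_1=W$. Define

$$q_x(n,M)=P_x(\tau>n,\ N_n\le Mn),$$

$$h_x(n,M)=P_x(S_j\in Z_n\text{ and }N_j\le Mn\text{ for some }j<\tau).$$

**Lemma 1.** *Let $s$ and $t$ be positive integers.*

(a) *On a path of size at most $t$, we have $|S_i^k-S_0^k-i\kappa_{t'}|\le2\sqrt{t/t'}\rho(t')$ for every $t'\ge t$. A concatenation of paths of sizes $t_1,\dots,t_l$ has size at most $5(\sum_i\sqrt{t_i})^2$.*

(b) *If $\sigma\le t$ is a stopping time, then $P(N_\sigma>t)\le K\,E\sigma/t$.*

(c) *If $D$ is the difference of two walks started at zero, then $P(D_t<-\rho(t)/4)\ge1/120$.*

(d) *Let $\mu(I)\le1/(2s)$, and let $\sigma$ be the first time a given walk makes a step in $I$. Call this jump clean if $\sigma\le s$, $N_{\sigma-1}\le4Ks$, and the other steps at time $\sigma$ are at most $\rho(4Ks)$ in absolute value. Then*

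$$P(\text{the jump is clean and lies in }dy)\ge(s/8)\,\mu(dy)\quad\text{on } I.$$

*On this event, apart from the jump itself, no gap changes by more than $4\rho(4Ks)$ up to time $\sigma$.*

*Proof.* (a) The first claim follows from (6.1) and (6.2). For the second, apply it to each piece with $t'=\lceil4(\sum_i\sqrt{t_i})^2\rceil$.

(b) The case $t=1$ is trivial. For $t>1$ write $\rho=\rho(t)$. A given walk makes a step of modulus above $\rho$ by time $\sigma$ with probability at most $E\sigma\,P(|X|>\rho)$. By Doob's inequality, the sums of $X1_{\{|X|\le\rho\}}-\kappa_t$ leave $[-\rho,\rho]$ by time $\sigma$ with probability at most $E\sigma\,E[X^2;|X|\le\rho]/\rho^2$. The two bounds add to $E\sigma/t$.

(c) Again let $t>1$ and $\rho=\rho(t)$. The characteristic function $\varphi$ of $D_1$ takes values in $[0,1]$. Given one step, the other has the opposite sign with probability $1/2$, so $E\min(D_1^2/\rho^2,1)\ge1/(2t)$. Average $1-\varphi$ over $[0,1/\rho]$ and use $1-(\sin y)/y\ge\min(y^2,1)/7$. This gives some $u\le1/\rho$ with $1-\varphi(u)\ge1/(14t)$. Hence

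$$\tfrac1{15}\le1-\varphi(u)^t=E(1-\cos uD_t)\le\tfrac1{32}+2P(|D_t|>\rho/4).$$

The claim follows by symmetry.

(d) Fix $j\le s$. By (b), with probability at least $1/4$ we have $N_{j-1}\le4Ks$ and the given walk makes no step in $I$ before time $j$. Independently, the other steps at time $j$ are as required with probability at least $3/4$. Sum over $j$. The bound on the gaps follows from the definitions. □

The next lemma opens the gaps from one scale to the next, however large $\rho(2t)/\rho(t)$ may be.

**Lemma 2.** *For every integer $t\ge1$ and every $x\in Z_t$, we have $h_x(2t,C)\ge c$.*

*Proof.* Put $R=\rho(2t)$. It suffices to reach $Z_{2t}$ before $\tau$, in at most $Ct$ steps, with probability at least $c$. Lemma 1(b) then gives the bound on the size. We choose $\eta\in(0,1/2)$ in Case 1, and then $t_0$ in Case 2.

*Case 1: $t\ge2$ and $P(|X|>\eta R)\le1/(4t)$.* Since $v(R)=R^2/(2t)$, we have $E[X^2;|X|\le\eta R]\ge R^2/(4t)$. Thus $T(R/2)\le t$, and all gaps of $x$ are at least $R/2$.

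Condition the first $t$ steps of all walks on $|X|\le\eta R$. This event has probability at least $(3/4)^K$. The conditioned law has mass at least $1/4$ on each side of zero, so its variance is at least one eighth of its second moment. The variance therefore lies in $[R^2/(32t),R^2/t]$.

Center the conditioned walks, and rescale time by $t$ and space by $R$. Along any sequence of such laws with $\eta\to0$, the Lindeberg condition holds. By the invariance principle, a subsequence converges to independent Brownian motions with variance in $[1/32,1]$. These give positive probability to each open tube around lines through the origin.

Consequently there are $\eta$ and $c$, depending only on $K$, with the following property. With probability at least $c$, the centered displacement of walk $k$ is within $R/4$ of $2kRj/t$ for all $j\le t$ and all $k$. On this event the walks stay ordered and end in $Z_{2t}$.

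*Case 2: $t\ge t_0$ and $P(|X|>\eta R)>1/(4t)$.* By reflection assume $P(X>\eta R)\ge1/(8t)$. Put

$$J=\lceil1/\eta\rceil K(K-1)/2,\qquad t_0=64KJ^2,\qquad s=\lfloor t/t_0\rfloor.$$

Choose intervals $I_1>\dots>I_J$ in $(\eta R,\infty)$, each of mass $1/(8Jt)$. We require $J$ successive clean jumps, the $l$th in $I_l$. By Lemma 1(d) this has probability at least $c$.

The jumps are assigned in rounds. In a round for gap $k$, the walks $K,K-1,\dots,k+1$ jump in that order. Each gap receives $\lceil1/\eta\rceil$ rounds. Since the jumps decrease, their contribution to every gap is always nonnegative. Each round adds at least $\eta R$ to its own gap. All other steps change a gap by at most $4J\rho(4Ks)\le\rho(t)$ in total. So the walks stay ordered and end in $Z_{2t}$.

*Case 3: $t<t_0$.* Put $\eta'=(4t_0)^{-1/2}$. Then $P(|X|>\eta'R)\ge1/(2t)-\eta'^2\ge1/(4t_0)$. By reflection assume $P(X>\eta'R)\ge1/(8t_0)$. With probability at least $c$, a step vector has increasing coordinates, with the first $k$ negative and the others above $\eta'R$. Such a step reduces no gap and adds at least $\eta'R$ to gap $k$. A bounded number of these steps reaches $Z_{2t}$. □

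**Lemma 3.** *Given $M,\lambda\ge1$, there are $M'$ and $c>0$, depending only on $K,M,\lambda$, such that for all $x\in W$ and all positive integers $n,n'$ with $n/\lambda\le n'\le\lambda n$,*

$$\min\{q_x(n',M'),h_x(n',M')\}\ge c\max\{q_x(n,M),h_x(n,M)\}.$$

*The same holds with $M=M'=\infty$.*

*Proof.* We first show that $h:=h_x(n,CM)\ge c\,q_x(n,M)$. Let $\zeta$ be the smaller of $\tau$ and the first $j$ with $N_j>Mn$. For $2^l\le n$, let $b_l$ be the probability of visiting $Z_{2^l}$ before $\zeta$. After the first such visit, apply Lemma 2 repeatedly until $Z_n$ is reached. The bounds on the sizes of the pieces grow geometrically, so Lemma 1(a) gives

$$b_l\le C(n/2^l)^B\,h$$

for a constant $B$.

Let $c_0=120^{-4}$. By Lemma 1(c), a walk started outside $Z_t$ leaves $W$ within $4t$ steps with probability at least $c_0$. Fix an integer $L$ with $(1-c_0)^L\le2^{-B-1}$. Divide time into consecutive periods of lengths $4L2^l$ for $l=1,\dots,I$, with $I\ge0$ maximal subject to a total length of at most $n$. Then $n\le16L2^I$.

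Let $\pi_l$ be the probability that $\zeta$ exceeds the end of period $l$, with $\pi_0=b_0=1$. Then

$$\pi_l\le b_l+2^{-B-1}\pi_{l-1}.$$

It follows that

$$q_x(n,M)\le\pi_I\le Ch\sum_{l=0}^I2^{-(B+1)(I-l)}(n/2^l)^B\le Ch.$$

Next, a bounded number of uses of Lemma 2 leads from $Z_n$ to $Z_{8Kn'}\subset Z_{n'}$. From there, the next $n'$ steps have size at most $2Kn'$ with probability at least $1/2$. They then preserve the order, because $2\rho(2Kn')\le\rho(8Kn')$. Lemma 1(a) bounds the total size. For $M=\infty$, omit the restrictions on the total size. □

We now treat a range of scales on which the truncated variance changes by at most a factor of two.

**Lemma 4.** *Let $K\ge3$, and let $s\le n$ be positive integers with $v(\sqrt s)\ge1/2$ and $v(\sqrt n)\le1$. Then $q_x(n,C)\ge c(s/n)^\gamma$ for all $x\in Z_s$.*

*Proof.* Put $s_i=2^is$ for $0\le i\le I$, where $s_I\le n<2s_I$. Then $s_i\le T(\sqrt{s_i})\le2s_i$, and so $\sqrt{s_i}\le\rho(2s_i)$. Define

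$$e_i=s_i^{-1/2}\bigl(1+E\min(|X|,\sqrt{s_i})^3\bigr).$$

For $y\ge0$, summing two geometric series gives $\sum_is_i^{-1/2}\min(y,\sqrt{s_i})^3\le C\min(y^2,n)$. Hence $\sum_ie_i\le C$.

*Claim.* There are positive constants $\varepsilon,M,c$ with the following property. Suppose $a<b$ and $e_a+\dots+e_b\le\varepsilon$. Put $z=\sqrt{s_a}(1,\dots,K)$ and $w_i=(s_a/s_i)^\gamma$. Then

$$h_z(2s_l,M)\ge w_l\ \text{ for some } l\in(a,b],\qquad\text{or}\qquad h_z(2s_b,M)\ge c\,w_b.\tag{6.3}$$

The claim implies the lemma. Every point of $Z_{2s_a}$ has gaps at least those of $z$. Apply (6.3) repeatedly, with $l$ in place of $a$. This leads from $Z_{2s_a}$ to $Z_{2s_b}$ with probability at least $c\,w_b$, because the factor $c$ is paid at most once. Now split $\{0,\dots,I\}$ into a bounded number of intervals, each either a single index or of total weight $\sum e_i\le\varepsilon$. Use Lemma 2 to enter the first interval and to pass between intervals. By Lemma 1(a), the whole path has size at most $Cn$. Thus $h_x(2s_I,C)\ge c(s/n)^\gamma$, and Lemma 3 applies.

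To prove the claim, start from $z$. Let block $i$ be the time interval $(u_i,s_i]$, where $u_a=0$ and $u_i=s_{i-1}$ for $a<i\le b$. Condition all steps in block $i$ on $|X|\le\sqrt{s_i}$, for every $i$. Since $s_iP(|X|>\sqrt{s_i})\le e_i$, this event has probability at least $1-K\varepsilon\ge1/2$. Write $\tilde P$ for the conditional law.

Subtract the mean from each step. This changes no gap. Call the resulting walk $Y_j$ and its step vectors $\xi_j$. Their coordinates are independent, have variance at most $2$, and are bounded by $2\sqrt{s_i}$ in block $i$. Put

$$Y_i^*=\sqrt{s_i}+\max_{j\le s_i}|Y_j|.$$

We shall use the following fact:

$$Y_l^*\le B\sqrt{s_l}\quad\text{implies}\quad N_{s_l}\le C_Bs_l.\tag{6.4}$$

To see it, take $t\ge2s_l$. By (6.2), the mean removed in block $i\le l$ differs from $\kappa_t$ by at most $s_i^{-1/2}+\rho(t)/\sqrt{s_it}$. Also $\sqrt{s_l}\le\sqrt{2s_l/t}\,\rho(t)$. Summing over blocks, the original displacements stay within $C(B+1)\sqrt{s_l/t}\,\rho(t)$ of $j\kappa_t$. Taking $t$ to be a large multiple of $s_l$ proves (6.4).

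*Moments.* Let $A\ge1$ be a constant to be chosen. Let $l$ be the first index in $(a,b]$ with $\tilde P(\tau>s_l)\ge Aw_l$, and put $l=b$ if there is none. Then

$$\tilde P(\tau>u_i)\le2^\gamma Aw_i\qquad(a\le i\le l).$$

The largest displacement within block $i$ is independent of the earlier blocks. By the inequalities of Doob and Rosenthal, its $L^\nu$ norm is at most $C_\nu\sqrt{s_i}$. For $\nu>2\gamma$, Minkowski's inequality gives

$$\|Y_i^*1_{\{\tau>u_i\}}\|_\nu\le C_\nu\sum_{j=a}^i\sqrt{s_j}\,(Aw_j)^{1/\nu}\le C_\nu\sqrt{s_i}\,(Aw_i)^{1/\nu}.$$

Hölder's inequality covers smaller $\nu$. Thus, for all $\nu\ge0$ and $a\le i\le l$,

$$\tilde E[(Y_i^*)^\nu;\tau>u_i]\le C_\nu Aw_is_i^{\nu/2},\tag{6.5}$$

where $C_\nu$ does not depend on $A$ or $\varepsilon$.

*First alternative.* Suppose $\tilde P(\tau>s_l)\ge Aw_l$. By (6.5), Markov's inequality and (6.4), we have $q_z(s_l,C)\ge Aw_l/4$. Lemma 3 gives $h_z(2s_l,C)\ge c_1Aw_l$. These constants do not depend on $A$. Fix $A=\max(1,1/c_1)$. The first alternative in (6.3) follows.

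*Second alternative.* Otherwise (6.5) holds for all $i\le b$. Let

$$\Delta(y)=\prod_{k<k'}(y_{k'}-y_k),$$

which has degree $d=2\gamma\ge3$. The polynomial $\tilde E\Delta(y+\xi_j)$ is antisymmetric in $y$ and has leading part $\Delta(y)$, so it equals $\Delta(y)$. Hence $\Delta(Y_j)$ is a martingale.

Suppose $\tau=j$ lies in block $i$ and $\Delta(Y_j)>0$. Then at least two pairs of coordinates are inverted. An inverted pair $k,k'$ is at distance at most $|\xi_j^k|+|\xi_j^{k'}|$. If two inverted pairs share an index, three factors of $\Delta(Y_j)$ are at most $C|\xi_j|$. Otherwise there are two disjoint inverted pairs. With $\chi_j=\sum_{k\ne k'}|\xi_j^k\xi_j^{k'}|$, we obtain in either case

$$\Delta(Y_j)\le C|\xi_j|^3\bigl(|Y_{j-1}|+\sqrt{s_i}\bigr)^{d-3}+C\chi_j(Y_i^*)^{d-2}.$$

We have $\tilde E|\xi_j|^3\le C\sqrt{s_i}\,e_i$. Sum over $j$, using independence and (6.5). The first term contributes at most

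$$Cs_i\cdot\sqrt{s_i}\,e_i\cdot Aw_is_i^{(d-3)/2}=CAs_a^\gamma e_i.$$

Independence of the coordinates gives $\tilde E\chi_j^2\le C$, so $\tilde E[\chi_\tau^2;u_i<\tau\le s_i]\le CAw_is_i$. By Cauchy–Schwarz and (6.5), the second term contributes at most $CAw_is_i^{(d-1)/2}\le CAs_a^\gamma e_i$.

Since $\Delta(z)\ge s_a^\gamma$, optional stopping gives

$$\tilde E[\Delta(Y_{s_b});\tau>s_b]\ge s_a^\gamma(1-CA\varepsilon)\ge s_a^\gamma/2,$$

once $\varepsilon$ is fixed small enough. By (6.5), $\tilde E[\Delta(Y_{s_b})^2;\tau>s_b]\le Cw_bs_b^{2\gamma}$. Cauchy–Schwarz now yields $\tilde P(\tau>s_b)\ge c\,w_b$. As before, (6.5), (6.4) and Lemma 3 give the second alternative in (6.3). □

Define

$$\Psi_x(n)=\prod_{i<j}\min\{1,\,T(x_j-x_i)/n\}^{1/2}.$$

**Lemma 5.** *For all $K\ge1$, $x\in W$ and $n\ge1$, we have $q_x(n,C)\ge c\,\Psi_x(n)$.*

*Proof.* For $K=1$ this follows from Lemma 1(b). For any $K$, bounded values of $n$ are covered by Lemma 3, since $h_x(1,1)=1$.

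*Two walks.* Let the gap be $d$, and abbreviate $p^{(2)}$ to $p$. Put $a_j=P(D_j=\min_{i\le j}D_i\ge-d)$. Splitting at the time of the minimum gives

$$p_d(n)=\sum_{j\le n}a_j\,p_0(n-j).$$

For $1\le s\le n$, (1.1) yields

$$p_d(n)\ge cn^{-1/2}\sum_{j\le s}a_j,\qquad s\,p_d(s)\le\sum_{l\le s}p_d(l)\le C\sqrt s\sum_{j\le s}a_j.$$

Thus $p_d(n)\ge c\sqrt{s/n}\,p_d(s)$. For $s=\min(\lfloor T(d)\rfloor,n)$ we have $x\in Z_s$, so $p_d(s)\ge c$ by Lemma 3. Therefore $p_d(n)\ge c\Psi_x(n)$.

The same ratio bound gives $E\min(\tau,n)\le Cn\,p_d(n)$. By Lemma 1(b), $P(\tau>n,N_n>Mn)\le Cp_d(n)/M$. Take $M$ large.

Now let $K\ge3$ and assume the lemma for fewer walks.

*Step 1: the lemma holds if some gap is at least $\rho(n)$.* That gap splits the walks into two independent groups. Apply the induction hypothesis to both at time $n'=\lfloor\delta n\rfloor$, where $\delta$ is a small constant and we may assume $n'\ge1$. With probability at least $c\Psi_x(n)$, both groups stay ordered along paths of size at most $Cn'$. By Lemma 1(a), for small $\delta$ all displacements then stay within $\rho(n)/2$ of $j\kappa_n$. So the groups do not cross, and $N_{n'}\le n$. Lemma 3 passes from $n'$ to $n$.

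*Step 2: $q_x(n,C)\ge c(s/n)^\gamma$ whenever $s\le n$ and $x\in Z_s$.* Assume $n\ge2$, and rescale space so that $\rho(n)=\sqrt n$. Then $v(\sqrt n)=1$. Choose $u_0$ with $v(u_0)=1/2$. If $u_0^2\le s$, Lemma 4 applies. Suppose therefore that $u_0^2>s$.

Of the expectation $E\min(X^2,n)=1$, at most $1/2$ comes from $|X|<u_0$, and at most $1/4$ comes from $|X|>\rho(4Kn)$. By reflection we may assume

$$\int_I\min(y^2,n)\,\mu(dy)\ge\tfrac18,\qquad I=[u_0,\rho(4Kn)].\tag{6.6}$$

Also $\mu(I)\le v(u_0)/u_0^2\le1/(2s)$.

By Lemma 2, at a constant cost we may start with all gaps at least $5\rho(4Ks)$. Let the top walk make a clean jump $y\in I$. By (6.1) and (6.2), the last step vector has size at most $16Kn$, so the path so far has size at most $Cn$. It is ordered and ends at a point $z\in Z_s$ whose top gap is at least $u=\min(y,\sqrt n)$.

Since $T(u)\ge u^2>s$, Step 1 applies at time $\lfloor u^2\rfloor$. It gives

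$$q_z(\lfloor u^2\rfloor,C)\ge c\,(s/u^2)^{\gamma_{K-1}}.$$

Use Lemma 3 to reach $Z_{\lceil u^2\rceil}$, and continue from there with Lemma 4, which applies because $u\ge u_0$. As $\gamma_K-\gamma_{K-1}=(K-1)/2\ge1$,

$$q_z(n,C)\ge c\Bigl(\frac s{u^2}\Bigr)^{\gamma_{K-1}}\Bigl(\frac{u^2}n\Bigr)^{\gamma_K}\ge c\Bigl(\frac sn\Bigr)^{\gamma_K}\frac{u^2}s.$$

Integrate against the measure $(s/8)\mu(dy)$ from Lemma 1(d), and use (6.6). This proves Step 2.

*Step 3: general $x$.* Let $g$ be the largest gap and put $s=\lfloor T(g)\rfloor$. If $s\ge n$, use Step 1. Otherwise Step 1 at time $s$, Lemma 3 and Step 2 give

$$q_x(n,C)\ge c\,\Psi_x(s)(s/n)^\gamma.$$

By (6.1), $T(x_j-x_i)\le2K^2s$ for all $i<j$. Hence $\Psi_x(n)\le C\Psi_x(s)(s/n)^\gamma$. □

#### 6.1.1. Proof of Theorem 1

*Proof.* By Lemma 3 with $M=\infty$ and the strong Markov property,

$$p_x(n)\ge c\,p_x(s)\inf_{z\in Z_s}p_z(n)\qquad\text{for all } s,n\ge1.\tag{6.7}$$

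For $s\le n$, Lemma 5 bounds the infimum below by $c(s/n)^\gamma$. This proves (3.2). Taking $s=1$ and using $p_x(1)\ge1/K!$ gives $p_x(n)\ge cn^{-\gamma}$.

Next apply (6.7) to two walks, with $x=0$ and $s=\lceil T(d)\rceil+1$, so that $\rho(s)\ge d$. By (1.1),

$$p_d^{(2)}(n)\le C\min\{1,T(d)/n\}^{1/2}.$$

The product in (3.1) is therefore at most $C\Psi_x(n)$, and Lemma 5 proves (3.1). □

#### 6.1.2. Proof of Theorem 2

We first bound the probability that a crowded group stays ordered. For fixed $w$ and $t$, let $\beta$ be the supremum, over deterministic sequences $f$, of the probability that one walk lies in $[f_i,f_i+w]$ for all $i\le t$.

**Lemma 6.** *If $2l+1$ ordered walks start in an interval of length $w$, where $l\ge1$, then they stay ordered for $t$ steps with probability at most $(\beta+2/l)^l$.*

*Proof.* Condition on the odd-numbered walks, which we may assume stay ordered. Let $E_k$ be the set of displacement paths $\omega$ for which $x_{2k}+\omega$ stays between walks $2k-1$ and $2k+1$. The conditional probability is $\prod_{k\le l}P(E_k)$.

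Suppose $\omega\in E_a\cap E_b$ and $a<k<b$. Then walks $2k-1$ and $2k+1$ both lie between $x_{2a}+\omega$ and $x_{2b}+\omega$. Hence $P(E_k)\le\beta$. So no path belongs to more than two of the sets with $P(E_k)>\beta$, and $\sum_kP(E_k)\le l\beta+2$. Apply the arithmetic–geometric mean inequality. □

*Proof of Theorem 2.* In this proof no constant depends on $K$. Fix $\varepsilon<1/4$. We shall choose numbers $2\le R\le L$, with $L$ an integer.

Let block $b\ge1$ consist of $L^b$ steps. From the increment of each walk over a block of length $t$, subtract $t\kappa_t$. Let $U_b^k$ be the resulting position of walk $k$ after $b$ blocks. Put

$$A_{k,b}=\max\{T(|U_b^k|),L^b\},\qquad \Phi_b=\prod_kA_{k,b}^{1-2\varepsilon}.$$

Then $\Phi_0=1$ and $\Phi_b\ge L^{bK(1-2\varepsilon)}$.

Condition on the first $b$ blocks and assume that the walks are still ordered. Put $t=L^{b+1}$ and

$$\Theta_k=\max\{1,\,T(|U^k_{b+1}-U^k_b|)/t\}.$$

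For $y\ge1$, Lemma 1(a),(b) for one walk and (6.2) show that $|U^k_{b+1}-U^k_b|\le3\rho(\lceil yt\rceil)$ with probability at least $1-1/y$. By (6.1), $P(\Theta_k>y)\le18/y$. Hence $E\Theta_k^{1-\varepsilon}\le18/\varepsilon$. Also by (6.1),

$$A_{k,b+1}\le4\Theta_k\max(A_{k,b},t).$$

Call walk $k$ *near* if $T(|U_b^k|)<t/R$. The ratio $\max(A_{k,b},t)/A_{k,b}$ is at most $L$ for a near walk and at most $R$ for any other walk.

The near walks lie in an interval of length $w=2\rho(t/R)$. If two independent walks stay in the same tube of width $w$, their difference never changes by more than $2w$. By Lemma 1(c), it does change by more than $2w$ over $16\lceil t/R\rceil$ steps with probability at least $120^{-16}$. Therefore $\beta\le2e^{-c_2R}$ for an absolute constant $c_2>0$.

Take $R$ of order $\varepsilon^{-1}\log L$, large enough that $\beta\le L^{-3/\varepsilon}/2$. Then fix $L$ so large that $72R/\varepsilon\le L^\varepsilon$, and put $j_0=12L^{3/\varepsilon}$.

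Let $j$ be the number of near walks. Let $\pi$ be the conditional probability that all walks stay ordered through the next block. If $j\ge j_0$, Lemma 6 with $l=\lfloor(j-1)/2\rfloor\ge j/3$ gives $\pi^\varepsilon\le L^{-j}$. In all cases, then, $L^j\pi^\varepsilon\le L^{j_0}$.

The $\Theta_k$ are independent, and $(1-2\varepsilon)/(1-\varepsilon)\le1-\varepsilon$. By Hölder's inequality, the conditional expectation of $\Phi_{b+1}$ on the event that the walks stay ordered is at most

$$(4R)^KL^j(18/\varepsilon)^K\pi^\varepsilon\,\Phi_b\le L^{\varepsilon K+j_0}\Phi_b.$$

Iterating,

$$p_0(L+\dots+L^b)\le L^{-b\{(1-3\varepsilon)K-j_0\}}.$$

Choose $b\ge0$ maximal with $L+\dots+L^b\le n$, so that $n<2L^{b+1}$. This gives

$$p_0(n)\le(2L)^Kn^{-(1-3\varepsilon)K+j_0},$$

the bound being trivial if the exponent of $n$ is nonnegative. Replace $\varepsilon$ by $\varepsilon/3$. □

#### 6.1.3. Proof of Theorem 3

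*Proof.* Bounded $m$ is covered by the bound $(K!)^{-m}$ of [10], so assume that $m$ is large. Ties have probability zero. Put $\theta=m\alpha$.

Consider $K$ walks of $n$ steps with Gamma$(\alpha,1)$ increments, started at zero. Write $S_i^k=\ell_kQ_k(i)$, where $\ell_k=S_n^k$. The $Q_k$ are independent symmetric Dirichlet cdfs on $n$ cells. If $g_{k+1}/g_k\ge\Lambda$ for all $k$, then

$$P\bigl(g_1Q_1(i)\le\dots\le g_KQ_K(i)\text{ for all }i\le n\bigr)\ge P(\tau>n,\ \ell_K/\ell_1\le\Lambda).\tag{6.8}$$

We apply (6.8) to $G_k$ on an initial group of cells. With the labels reversed, we apply it to $1-G_k$ on a final group. The proportions within the two groups are independent of each other, and of the group totals and the remaining cells.

*Case 1: $\theta\ge\theta_0$, a large constant.* Use groups of $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ cells, and let $n$ be either number.

Let $X$ be a gamma step minus its median. A median is within one standard deviation of the mean, so $EX^2\le2\alpha$. Hence $\rho(t)\le\sqrt{2\alpha t}$ and $|EX-\kappa_t|\le\sqrt{2\alpha/t}$. Thus $N_n\le Cn$ implies $|\ell_k-n\alpha|\le C\sqrt\theta$ for all $k$. By Lemma 5, the right side of (6.8) is at least $cm^{-\gamma}$ for $\Lambda=1+C_1\theta^{-1/2}$, where $C_1$ does not depend on $\theta_0$.

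The masses $g_k$ of the initial group are independent Beta$(\lfloor m/2\rfloor\alpha,\lceil m/2\rceil\alpha)$ variables. As $\theta\to\infty$ they are asymptotically normal, uniformly in $m$, with standard deviation of order $\theta^{-1/2}$. For $\theta_0$ large, with probability at least $c$ we therefore have $g_{k+1}-g_k\ge C_1\theta^{-1/2}$ for all $k$. Then both $g_{k+1}/g_k$ and $(1-g_k)/(1-g_{k+1})$ are at least $\Lambda$. It follows that $P(R_m)\ge cm^{-2\gamma}$.

*Case 2: $\theta<\theta_0$.* Use two groups of $n=\lfloor m/3\rfloor$ cells.

The event $\{\tau>n\}$ is unchanged when all gamma steps are multiplied by the same number. It is therefore independent of $\sum_k\ell_k$, and

$$P(\ell_K>y\mid\tau>n)\le K\theta_0/y.$$

For $y\le1$, the last $\lceil n/2\rceil$ steps of walk 1 sum to less than $y$ with probability at most $2y^{n\alpha/2}$. By (3.2),

$$P(\tau>n,\ \ell_1<y)\le2y^{n\alpha/2}p_0(\lfloor n/2\rfloor)\le Cy^{\theta/8}p_0(n).$$

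So there is a constant $C_2$ such that $\lambda=e^{-C_2/\theta}\le1/4$ and the right side of (6.8), with $\Lambda=1/\lambda$, is at least $p_0(n)/2\ge cm^{-\gamma}$.

Let $g_k$ and $g_k'$ be the masses that curve $k$ gives to the initial and final groups. Choose middle cells $i_1>\dots>i_K$. Let $r_k$ be the mass that curve $k$ gives to the middle cells other than $i_k$. Require

$$g_k\in[\lambda^{2(K-k)+2},\lambda^{2(K-k)+1}],\qquad g_k'\in[\lambda^{2k},\lambda^{2k-1}],\qquad r_k\le\lambda^{2K}.\tag{6.9}$$

The vector $(g_k,g'_k,r_k)$ has density

$$\frac{\Gamma(\theta)}{\Gamma(a)^2\Gamma(a')\Gamma(\alpha)}(gg')^{a-1}r^{a'-1}(1-g-g'-r)^{\alpha-1},$$

where $a=n\alpha$ and $a'=(m-2n-1)\alpha$ lie in $[\theta/4,\theta/2]$. We have $\Gamma(y)\asymp1/y$ on $(0,\theta_0]$ and $\lambda^\theta=e^{-C_2}$. The last factor of the density is bounded below on (6.9). Integration shows that (6.9) has probability at least $c\alpha/\theta=c/m$ for each $k$. There are at least $cm^K$ choices of cells, and they give disjoint events. So with probability at least $c$, (6.9) holds for all $k$ for some choice of cells.

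On this event $g_{k+1}/g_k\ge\Lambda$ and $g_k'/g_{k+1}'\ge\Lambda$. In the middle part, $G_k$ lies in $[g_k,g_k+\lambda^{2K}]$ before cell $i_k$. From that cell on, it lies in $[1-g_k'-\lambda^{2K},1-g_k']$. Each of these two families of intervals is disjoint and increasing in $k$. The first lies below $1/2$ and the second above $1/2$. Since $i_1>\dots>i_K$, the curves are ordered throughout the middle part. Applying (6.8) at both ends gives $P(R_m)\ge cm^{-2\gamma}$. □

## References

[1] Ben-Naim, E., Krapivsky, P. L. and Lemons, N. W. (2015). Scaling exponents for ordered maxima. *Phys. Rev. E*, **92**, 062139.

[2] Berger, Q. and Béthencourt, L. (2023). An application of Sparre Andersen's fluctuation theorem for exchangeable and sign-invariant random variables. arXiv:2304.09031.

[3] Denisov, D. and FitzGerald, W. (2022). Ordered exponential random walks. arXiv:2205.02556.

[4] Denisov, D. and Wachtel, V. (2010). Conditional limit theorems for ordered random walks. *Electron. J. Probab.*, **15**, 292–322.

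[5] Denisov, D. and Wachtel, V. (2012). Ordered random walks with heavy tails. *Electron. J. Probab.*, **17**, no. 4.

[6] Doksum, K. (1974). Tailfree and neutral random probabilities and their posterior distributions. *Ann. Probab.*, **2**, 183–201.

[7] Eichelsbacher, P. and König, W. (2008). Ordered random walks. *Electron. J. Probab.*, **13**, 1307–1336.

[8] Frame, J. S., Robinson, G. de B. and Thrall, R. M. (1954). The hook graphs of the symmetric group. *Canad. J. Math.*, **6**, 316–324.

[9] Gelfand, A. and Kottas, A. (2001). Nonparametric Bayesian modeling for stochastic order. *Ann. Inst. Statist. Math.*, **53**, 865–876.

[10] Guha, N., Roy, I. and Roy, A. (2013). Bayesian estimation of Huff curves. *Electron. J. Statist.*, **7**, 2794–2821.

[11] Hoff, P. (2003). Bayesian methods for partial stochastic orderings. *Biometrika*, **90**, 303–317.

[12] Iľkovič, D. and Yan, J. (2026). Extremal persistence probabilities of exchangeable sign-invariant random variables. arXiv:2609.05586.

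[13] König, W., O'Connell, N. and Roch, S. (2002). Non-colliding random walks, tandem queues, and discrete orthogonal polynomial ensembles. *Electron. J. Probab.*, **7**, no. 5.

[14] Lawler, G. F. (1996). Hausdorff dimension of cut points for Brownian motion. *Electron. J. Probab.*, **1**, no. 2.

[15] Pruitt, W. E. (1981). The growth of random walks and Lévy processes. *Ann. Probab.*, **9**, 948–956.

[16] Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. *Math. Scand.*, **2**, 195–223.
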